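\documentclass[12pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lsup}{\lambda^{\mathrm{sup}}}
\newcommand{\linf}{\lambda^{\mathrm{inf}}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal estimation of Fisher-divergence global sensitivity
from a moment at the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global sensitivity of a posterior, measured in Fisher divergence, can be
estimated from one Markov chain targeting a reference posterior. Existing
guarantees give an error of order $(m\delta)^{-1/2}$ for $m$ samples and failure
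probability $\delta$, and need at least a fourth moment for the score of every
candidate. We show that, for neighbourhoods containing the reference, such a
moment is needed for the worst-case candidate only. For exponential-family
neighbourhoods with $d$ hyperparameters, a lower-quantile estimator has error of
order $\sqrt{(d+\log(1/\delta))/m}$, however heavy the tails of the other
candidates are. We also treat convex neighbourhoods which exclude the reference,
polynomially ergodic samplers, infinite variances and priors outside exponential
families. For trace-class neighbourhoods in infinite dimensions, a second
estimator attains the rate $m^{-1/3}$. Matching lower bounds show that both rates
are optimal, and examples show that the usual plug-in estimator cannot satisfy our
guarantee.
\end{abstract}

\section{INTRODUCTION}

Global Bayesian sensitivity analysis asks how far a posterior can move when the
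prior or the loss ranges over a set of plausible alternatives. Odnoblyudova,
Dellaporta and Briol (2026a) made this question tractable by measuring the
movement with the Fisher divergence (FD; Hyv\"arinen, 2005). Since the FD is an
expectation under the reference posterior, one run of Markov chain Monte Carlo
(MCMC) serves all candidates. Their main result, Theorem 2, bounds the error of
the plug-in estimate by $C/\sqrt{m\delta}$ with probability $1-\delta$. A sequel
(Odnoblyudova et al., 2026b) proves a bound of the same form for a fixed number of
bounded kernel features and a polynomially ergodic sampler.

These guarantees leave three gaps. They restrict the tails of \emph{every}
candidate, although a sensitivity analysis should be free to include unusual ones.
They deteriorate polynomially as $\delta\to0$. Finally, they concern only
finite-dimensional families whose scores are affine in the hyperparameter.

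Our goal is to close these gaps. Standard robust mean estimators would address the
second, but their uniform guarantees still need a variance for each candidate. We
use instead that the target is a \emph{supremum} of means of \emph{non-negative}
functions. To estimate a supremum, it is enough to overestimate no candidate and
not to underestimate the best one. Non-negativity makes the first task possible
with a first moment alone, and the second task involves a single candidate.

Consider an exponential-family neighbourhood with $d$ hyperparameters which
contains the reference, and a geometrically ergodic sampler. Once $m$ exceeds a
multiple of $(d+\log(2/\delta))\log m$, our estimator $\check S$ of the
sensitivity $S$ satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:headline}
-\,C\sigma_\star\sqrt{\frac{d+\log(2/\delta)}{m}}
\;\le\;\check S-S\;\le\;
C'S\,\frac{(d+\log(2/\delta))\log m}{m}.
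\end{equation}
Here $C$ is absolute, $C'$ depends only on the chain, and $\sigma_\star$ is the
Monte Carlo standard deviation of the worst-case candidate. The other candidates
need only have a finite FD. Section~\ref{sec:method} presents this result and its
extensions, and Section~\ref{sec:opt} shows that the rates cannot be improved.

\section{BACKGROUND}

\paragraph{Notation} We write $\Pi$ for the reference posterior on
$\Theta\subseteq\R^{d_\Theta}$, $\Pi^\lambda$ for the candidate posterior with
hyperparameter $\lambda\in\Lambda$, and $\Pi(f)=\int f\,d\Pi$. The scores, that
is, the gradients of the log-densities, are $s$ and $s_\lambda$. The total
variation distance takes values in $[0,1]$, and $\|\mu\|_V=\int V\,d|\mu|$. The
letters $C,C_0$ denote absolute constants. Probabilities of non-measurable failure
events are understood as outer probabilities.

\subsection{Global Sensitivity with the Fisher Divergence}

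Put $\Delta_\lambda=s_\lambda-s$ and $f_\lambda=\|\Delta_\lambda\|_2^2$. The FD of
a candidate and the global sensitivity of a neighbourhood
$\Gamma\subseteq\Lambda$ are
\[
\rho(\lambda)=\Pi(f_\lambda),\qquad
S(\Gamma)=\sup_{\lambda\in\Gamma}\rho(\lambda)-\inf_{\lambda\in\Gamma}\rho(\lambda).
\]
Let $\theta_0\sim\xi,\theta_1,\dots,\theta_m$ be a Markov chain on $\Theta$ with
kernel $P$ and invariant law $\Pi$. The plug-in estimator $\widehat S_m(\Gamma)$
replaces $\rho(\lambda)$ by $m^{-1}\sum_{i=1}^m f_\lambda(\theta_i)$. We call the
chain \emph{geometrically ergodic} if there are $V\ge1$, $R<\infty$ and
$r\in(0,1)$ with
\begin{equation}\label{eq:geo}
\|P^n(\theta,\cdot)-\Pi\|_V\le RV(\theta)r^n\quad\text{for all }\theta,n,
\qquad \bar V:=\max\{\Pi(V),\xi(V)\}<\infty .
\end{equation}

Theorem 2 of Odnoblyudova et al.\ (2026a) assumes \eqref{eq:geo}, a compact
$\Gamma$, a loss $\lambda_L^\top l(\theta)$ and a prior proportional to
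$g(\theta)\exp(\lambda_\pi^\top T(\theta))$. It further assumes the growth
condition
\begin{equation}\label{eq:growth}
\sup_\theta V(\theta)^{-1/4}\max\big\{\|\nabla l(\theta)\|_F,\|\nabla T(\theta)\|_F,
\|s(\theta)\|_2,\|\nabla\log g(\theta)\|_2\big\}<\infty ,
\end{equation}
and concludes that
$|\widehat S_m(\Gamma)-S(\Gamma)|\le C_{\Gamma,\xi}/\sqrt{m\delta}$ with
probability $1-\delta$. Condition \eqref{eq:growth} gives
$\sup_{\lambda\in\Gamma}f_\lambda\le B\sqrt V$ for some $B<\infty$. It therefore
puts every $\Delta_\lambda$ in $L^4(\Pi)$, whereas the FD is finite as soon as
$\Delta_\lambda\in L^2(\Pi)$.

\subsection{Estimation under Heavy Tails}

We build on several lines of work. Medians of independent MCMC runs give
logarithmic dependence on $\delta$ for one function of finite variance
(\L atuszy\'nski et al., 2013). Medians of means were made uniform over classes by
Lugosi and Mendelson (2019), and Depersin (2024) did so through the
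Vapnik--Chervonenkis (VC) dimension, as we will. Cassel and Rosenberg (2026)
replaced the median by a low quantile. For the mean of independent non-negative
variables, they obtained a one-sided guarantee from a first moment, based on the
inequality of Feige (2006). We borrow this device.

Maximising a lower confidence bound, so as to pay only for the variance of the
optimum, is known in policy learning as pessimism. See Sakhi et al.\ (2024) and
Ryu et al.\ (2025), who treat independent data and finite classes or PAC-Bayesian
averages. When $\Gamma$ is a ball centred at the reference, $S(\Gamma)$ is a
largest eigenvalue. Robust covariance estimators then apply, but their guarantees
assume fourth moments in all directions (Catoni and Giulini, 2017; Mendelson and
Zhivotovskiy, 2020; Abdalla and Zhivotovskiy, 2022). To our knowledge, no earlier
result gives the optimal rate over a continuum of candidates from a moment at the
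maximiser alone, even for independent samples.

\section{METHODOLOGY}\label{sec:method}

We first estimate the FD of all candidates at once, then deduce guarantees for
$S(\Gamma)$, and finally turn to infinite-dimensional neighbourhoods.

\subsection{A Lower-Quantile Estimator of the Fisher Divergence}

Assumptions \ref{a:fd}--\ref{a:affine} below are implied by the assumptions with
the same numbers in Odnoblyudova et al.\ (2026a).

\begin{assumption}\label{a:fd}
The set $\Theta$ is open and connected. The posteriors $\Pi$ and $\Pi^\lambda$
have positive $C^1$ densities on $\Theta$, and $\rho(\lambda)<\infty$, for all
$\lambda\in\Lambda$.
\end{assumption}

\begin{assumption}\label{a:mix}
The coefficients
$\beta(n):=\int\|P^n(\theta,\cdot)-\Pi\|_\TV\,(\Pi+\xi)(d\theta)$ satisfy
$n\beta(n)\to0$.
\end{assumption}

Choose positive integers $k,N,\ell$ with $k$ even, put $b=2N\ell$, and require
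$(k+1)b\le m$. After a burn-in of length $b$, we cut the chain into $k$ groups of
length $b$. In each group we keep every second batch of $\ell$ samples and average:
\[
\hat\rho_j(\lambda)=\frac1{N\ell}\sum_{i=1}^N\sum_{u=1}^{\ell}
f_\lambda\big(\theta_{jb+(2i-1)\ell+u}\big),\qquad j=1,\dots,k .
\]
Our estimators are
\begin{align*}
\check\rho(\lambda)&=\text{the $\lceil k/20\rceil$-th smallest of }
\hat\rho_1(\lambda),\dots,\hat\rho_k(\lambda),\\
\check S(\Gamma)&=\sup_{\lambda\in\Gamma}\check\rho(\lambda)
-\inf_{\lambda\in\Gamma}\check\rho(\lambda).
\end{align*}
Evaluating $\check\rho(\lambda)$ needs no score evaluations beyond those of the
plug-in estimator.

Two quantities govern the error. The first is the Monte Carlo variability of one
candidate. For $p\in(1,2]$ and the chain started from $\Pi$, let
\[
\sigma_p(\lambda)=\sup_{n\ge1}\Big(\frac1n\,\E_\Pi\Big|\sum_{i=1}^n
\big(f_\lambda(\theta_i)-\rho(\lambda)\big)\Big|^p\Big)^{1/p}\in[0,\infty],
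\qquad e_p(\lambda)=\frac{\sigma_p(\lambda)}{(N\ell)^{1-1/p}} .
\]
The second is the size of the family. Let $v\ge1$ be an upper bound on the VC
dimension of the sets
$\{\vartheta\in\Theta^{N\ell}:(N\ell)^{-1}\sum_if_\lambda(\vartheta_i)\le t\}$,
indexed by $\lambda\in\Lambda$ and $t\in\R$. Linear losses and natural
exponential-family priors fall under the following assumption.

\begin{assumption}\label{a:affine}
$\Lambda\subseteq\R^d$, and $\lambda\mapsto\Delta_\lambda(\theta)$ is affine for
every $\theta$.
\end{assumption}

\begin{proposition}[Bounds on $v$ and $\sigma_p$]\label{p:check}
Suppose Assumption \ref{a:fd} holds.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:affine}, one can take $v=13(d+1)$. If $\Lambda$
has $K$ elements, one can take $v=\max\{5,2\log_2K\}$.
\item[(b)] Let $\Lambda\subseteq\R^d$, and let $f_\lambda(\theta)$ be, for each
$\theta$, a ratio of polynomials in $\lambda$ of degree at most $\nu\ge1$ with
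denominator positive on $\Lambda$. Then one can take $v=Cd\log(2\nu m)$. If the
denominator does not depend on $\theta$, one can take $v=Cd\log(2\nu)$.
\item[(c)] Under \eqref{eq:geo}, $f_\lambda\le BV^{1/p}$ implies
$\sigma_p(\lambda)\le12B(R\bar V)^{1/p}/(1-r^{1/p})$. If $P$ is also reversible,
then $f_\lambda\in L^p(\Pi)$ implies $\sigma_p(\lambda)<\infty$.
\item[(d)] If $f_\lambda\le B$, then
$\sigma_2(\lambda)^2\le B^2(1+2\sum_{n\ge1}\beta(n))$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{s:check} for the proof. Part (b) covers Student-$t$ priors with
varying location, scale and degrees of freedom, as well as Gaussian copula priors.
We can now control all candidates on one event.

\begin{theorem}[Uniform control without a growth condition]\label{t:uniform}
Suppose Assumptions \ref{a:fd} and \ref{a:mix} hold. Let $\delta\in(0,1)$,
$k\ge C_0(v+\log(2/\delta))$ and $N\beta(\ell)\le1/200$. There is an event
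$\mathcal E$ of probability at least $1-\delta-400\beta(b)$ on which
\[
\rho(\lambda)-100\,e_p(\lambda)\;\le\;\check\rho(\lambda)\;\le\;
\Big(1+\frac1N\Big)\rho(\lambda)
\qquad\text{for all }\lambda\in\Lambda,\ p\in(1,2].
\]
If \eqref{eq:geo} holds and $b\ge b_0:=(800+\log(R\bar V))/\log(1/r)$, then
$\Prob(\mathcal E)\ge1-\delta$.
\end{theorem}

Appendix~\ref{s:uniform} contains the proof. No moment other than $\rho(\lambda)$
enters the upper bound. A heavy-tailed candidate may be underestimated, but it
cannot inflate the supremum.

\subsection{Estimation of the Global Sensitivity}

Let $\lsup$ and $\linf$ be any maximiser and any minimiser of $\rho$ on $\Gamma$,
and put $\rho_\Gamma=\rho(\lsup)$. They exist, for example, when $\Gamma$ is
compact and Assumption~\ref{a:affine} holds.

If the reference is not a candidate, the infimum must also be estimated, and there
an underestimated candidate could do harm. Convexity prevents this. Under
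Assumption~\ref{a:affine}, let $B_\Gamma$ be a number such that
\[
\Pi\big(\min\{\|h\|_2^2,B_\Gamma\}\big)\ge\tfrac34\quad\text{for all }
h\in\operatorname{span}\{\Delta_\lambda-\Delta_{\lambda'}:\lambda,\lambda'\in\Gamma\}
\text{ with }\Pi(\|h\|_2^2)=1 .
\]
A finite $B_\Gamma$ always exists. Indeed, these $h$ form a compact subset of
$L^2(\Pi)$, and the left-hand side is continuous in $h$ and increases to $1$ with
$B_\Gamma$, so Dini's theorem applies.

\begin{theorem}[Finite-sample complexity from the extreme candidates]\label{t:global}
On the event $\mathcal E$ of Theorem~\ref{t:uniform}, the following hold for all
$p\in(1,2]$ and all $\Gamma\subseteq\Lambda$ on which $\rho$ attains its extrema.
\begin{enumerate}
\item[(i)] If $\Pi^\lambda=\Pi$ for some $\lambda\in\Gamma$, then
\[
-100\,e_p(\lsup)\le\check S(\Gamma)-S(\Gamma)\le S(\Gamma)/N .
\]
\item[(ii)] If Assumption \ref{a:affine} holds, $\Gamma$ is convex and
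$N\ge3200B_\Gamma$, then
\[
|\check S(\Gamma)-S(\Gamma)|\le C\big(e_p(\lsup)+e_p(\linf)+\rho_\Gamma/N\big).
\]
\item[(iii)] In every case,
$|\check S(\Gamma)-S(\Gamma)|\le100\sup_{\lambda\in\Gamma}e_p(\lambda)+\rho_\Gamma/N$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{s:global}, together with the next corollary. The
estimator uses neither $p$ nor $\sigma_p$, and $\Gamma$ may be chosen after
looking at the samples. In cases (i), (ii) and (iii) respectively, define
$\sigma_\Gamma$ as $\sigma_2(\lsup)$, $\sigma_2(\lsup)+\sigma_2(\linf)$ and
$\sup_{\lambda\in\Gamma}\sigma_2(\lambda)$.

\begin{corollary}[Root-$m$ rate with logarithmic confidence]\label{c:main}
Suppose Assumptions \ref{a:fd}--\ref{a:affine} hold and $\Gamma$ is compact. Let
$k$ be the least even integer with $k\ge C_0(13(d+1)+\log(2/\delta))$, and let
$N=\ell=\lfloor\sqrt{m/(2k+2)}\rfloor$. Then
\[
|\check S(\Gamma)-S(\Gamma)|\le C(\sigma_\Gamma+\rho_\Gamma)
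\sqrt{\frac{d+\log(2/\delta)}{m}}
\]
holds in each of the following situations.
\begin{enumerate}
\item[(a)] Under \eqref{eq:geo}, it holds with probability at least $1-\delta$ for
all $\delta\in(0,1)$ and $m\ge c\,(d+\log(2/\delta))$. Here $c$ depends only on
$R,r,\bar V$ and, in case (ii), on $B_\Gamma$.
\item[(b)] If $\beta(n)=O(n^{-a})$ with $a>1$, it holds with probability at least
$1-2\delta$ for all sufficiently large $m$ and all $\delta\in[1/m,1)$.
\end{enumerate}
\end{corollary}

Under the hypotheses of Theorem 2 of Odnoblyudova et al.\ (2026a),
Proposition~\ref{p:check}(c) gives $\sigma_\Gamma<\infty$. Part (a) then replaces
$\delta^{-1/2}$ by $\sqrt{\log(2/\delta)}$. The restriction on $m$ loses nothing
in this comparison, since for smaller $m$ the estimate $0$ obeys a bound of the
same form. In cases (i) and (ii), the growth condition \eqref{eq:growth} is
replaced by a finite variance at one and two candidates respectively.

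Part (b) gives the same gain for polynomially ergodic samplers over the range
$\delta\ge1/m$, outside which a bound of order $(m\delta)^{-1/2}$ is
uninformative. With Proposition~\ref{p:check}(d), it applies to the $K$-dimensional
kernel sieves of Odnoblyudova et al.\ (2026b, Theorem 4), and gives a
posterior-sampling error of order $\sqrt{(K+\log(2/\delta))/m}$. We do not study
their separate error from estimating the neighbourhood with prior samples.

The tuning in Corollary~\ref{c:main} needs no knowledge of the chain. If the
constants in \eqref{eq:geo} are known, one can instead take $\ell$ to be a large
multiple of $\log m$ and $N=\lfloor m/(2\ell(k+1))\rfloor$.
Theorem~\ref{t:global}(i) then yields \eqref{eq:headline}.

The case $p<2$ arises in simple models. Consider Poisson data with a Gamma prior
whose shape and rate are perturbed around the reference, so that
$\Delta_\lambda(\theta)=\lambda_1/\theta-\lambda_2$. If the reference posterior has
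shape $\alpha\in(2,4]$, then $1/\theta\notin L^4(\Pi)$, and \eqref{eq:growth} fails
for every admissible $V$. For a reversible geometrically ergodic sampler,
Theorem~\ref{t:global} still gives the rate $m^{1/p-1}$ for every
$p\in(1,\alpha/2)$.

Vertex enumeration also remains available. If $\Gamma$ is a polytope with $K$
vertices which contains the reference, and Assumption~\ref{a:affine} holds, then
the convex function $\rho$ is maximised at a vertex. We may therefore apply
Theorem~\ref{t:global}(i) to the finite set formed by the vertices and the
reference. This takes $K$ evaluations of $\check\rho$, and replaces $d$ by
$\min\{d,\log(2K)\}$ in the bounds.

\subsection{Infinite-Dimensional Neighbourhoods}

In infinite dimensions $v$ may be infinite, and we use a different estimator.

\begin{assumption}\label{a:hilbert}
$\Gamma=\Lambda$ is a subset of the unit ball of a separable Hilbert space
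$\mathcal H$, and $0\in\Gamma$. Moreover $\Delta_\lambda(\theta)=J(\theta)\lambda$
for bounded operators $J(\theta):\mathcal H\to\R^{d_\Theta}$, measurable in
$\theta$, and $A=\Pi(J^*J)$ has finite trace.
\end{assumption}

An example is given by priors proportional to
$\pi_{\mathrm{ref}}(\theta)e^{\lambda(\theta)}$, with $\lambda$ in the unit ball of
a reproducing kernel Hilbert space whose kernel is $C^2$ and translation invariant.
The trace condition is again only a second moment of the scores. The role of $d$ is
played by
\[
D_A(u)=\inf_{w>0}\big\{w+\log\det(I+uA/w)\big\}.
\]
Fix $\gamma>0$ and a batch length $\ell$. Let $n=\lfloor m/(2\ell)\rfloor$,
$U_i(\lambda)=\ell^{-1}\sum_{u=1}^\ell f_\lambda(\theta_{(2i-1)\ell+u})$ and
$\psi(x)=\frac12\log(1+2\max\{x,-\frac14\})$. In the spirit of Catoni (2012), define
\[
\bar S(\Gamma)=\sup_{\lambda\in\Gamma}\ \sup\Big\{t\ge0:
\sum_{i=1}^n\psi\big(\ell\gamma(U_i(\lambda)-t)\big)\ge0\Big\}.
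\]

\begin{theorem}[Finite-sample complexity in infinite dimensions]\label{t:hilbert}
Suppose Assumptions \ref{a:fd}, \ref{a:mix} and \ref{a:hilbert} hold. Let
$\delta\in(0,1)$, put $\varepsilon=16(D_A(m\gamma)+\log(2/\delta))/(m\gamma)$, and
suppose $\ell\gamma(S(\Gamma)+\varepsilon)\le1/4$. For each $\lambda\in\Gamma$, with
probability at least $1-\delta-m\beta(\ell)$,
\[
\rho(\lambda)-12\gamma\,\sigma_2(\lambda)^2-\varepsilon\;\le\;\bar S(\Gamma)
\;\le\;S(\Gamma)+\varepsilon .
\]
\end{theorem}

The proof is given in Appendix~\ref{s:hilbert}. To read off rates, suppose that
\eqref{eq:geo} holds and $\sigma_2(\lsup)<\infty$, fix $\delta$, and let $\ell$ be a
large multiple of $\log m$. We always have $D_A(u)\le2\sqrt{u\tr A}$, so
$\gamma=m^{-1/3}$ gives an error $O(m^{-1/3})$. If the $j$-th eigenvalue of $A$ is
at most $j^{-\alpha}$ for some $\alpha>1$, comparison with an integral gives
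$\log\det(I+uA/w)=O((u/w)^{1/\alpha})$, and hence $D_A(u)=O(u^{1/(\alpha+1)})$. The
choice $\gamma=m^{-\alpha/(2\alpha+1)}$ then gives an error
$O(m^{-\alpha/(2\alpha+1)})$.

\section{OPTIMALITY}\label{sec:opt}

It remains to ask whether another estimator could do better, and whether the
plug-in estimator could have been kept. Both answers are negative already for
independent samples and $d_\Theta=1$.

\subsection{A Lower Bound for All Estimators}

Here an \emph{estimator} is any function of $(\theta_i,s(\theta_i))_{i\le m}$. It
may depend arbitrarily on $\Gamma$, $\delta$ and the reference and candidate
priors. This includes all estimators discussed above.

\begin{theorem}[Minimax lower bound]\label{t:lower}
Let $d\ge2$, $\delta\in(0,1/4)$, $m\ge2d+\log(1/\delta)$, $p\in(1,2]$ and
$\sigma>0$, and put
\[
\varepsilon_\star=\sigma\Big(\frac{d+\log(1/\delta)}{m}\Big)^{1-1/p}.
\]
There are a natural exponential family of priors, indexed by the unit ball $\Gamma$
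of $\R^d$ with reference $\lambda=0$, and finitely many losses, such that the
following hold under independent sampling. For each loss, Assumptions
\ref{a:fd}--\ref{a:hilbert} hold, the scores are bounded,
$\sup_{\lambda\in\Gamma}\sigma_p(\lambda)\le\sigma$ and
$S(\Gamma)=\|A\|_{\mathrm{op}}\le\varepsilon_\star$. Every estimator has, for one of
the losses, an error of at least $\varepsilon_\star/500$ with probability greater
than $\delta$.
\end{theorem}

See Appendix~\ref{s:lower} for the proof. For independent samples we may take
$\ell=1$ and $N$ of order $m/k$. Theorem~\ref{t:global}(i) then matches this bound
up to an absolute constant, jointly in $\sigma,d,\delta,m$ and $p$, whenever
$m\ge C(d+\log(1/\delta))$.

The rates derived from Theorem~\ref{t:hilbert} are optimal as well. Take $p=2$,
$\sigma=1$ and $\delta=1/5$, so that
$\sqrt{d/m}\le\varepsilon_\star\le\sqrt{2d/m}$. With
$d=\lfloor(m/2)^{1/3}\rfloor$, we have $\tr A\le1$ and $\varepsilon_\star$ is of
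order $m^{-1/3}$. With $d=\lfloor(m/2)^{1/(2\alpha+1)}\rfloor$, the $j$-th
eigenvalue is at most $j^{-\alpha}$ and $\varepsilon_\star$ is of order
$m^{-\alpha/(2\alpha+1)}$.

\subsection{Limits of the Plug-in Estimator}

\begin{proposition}[A change of estimator is necessary]\label{p:plugin}
Consider independent sampling.
\begin{enumerate}
\item[(a)] There is a problem satisfying all hypotheses of Theorem 2 of
Odnoblyudova et al.\ (2026a) for which
$\Prob(\widehat S_m(\Gamma)\ge S(\Gamma)+1)\ge1/(32m^2)$ for all $m$.
\item[(b)] For each $\alpha\in(1,2)$, there is a problem satisfying Assumptions
\ref{a:fd}--\ref{a:affine}, in which $\Gamma$ is a triangle containing the
reference and one maximiser has $\sigma_2(\lsup)=0$, such that
$\liminf_m\Prob(\widehat S_m(\Gamma)-S(\Gamma)>m^{1/\alpha-1})>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{s:plugin}. By (a), the plug-in estimator cannot have
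logarithmic dependence on $\delta$. By (b), its rate without \eqref{eq:growth} can
be an arbitrarily small power of $m$. On that same problem,
Theorem~\ref{t:global}(i) with $\ell=1$ bounds the error of $\check S(\Gamma)$ by
$C\log(2/\delta)/m$.

\section{CONCLUSION}

When the neighbourhood contains the reference, the cost of estimating its FD
sensitivity is set by the variability of the worst-case candidate and by the
dimension of the family. The tails of the other candidates play no role. For
convex exponential-family neighbourhoods which exclude the reference, the
variability of the least sensitive candidate enters too, and the other tails affect
only the sample size from which the bound applies.

Several questions remain. Our constants are large and have not been optimised. The
sharp form of Feige's inequality (Fu et al., 2026; Nie and Wei, 2026) would permit
a higher quantile than $1/20$. Apart from polytopes containing the reference, our
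estimators require non-convex optimisation, for which we give no algorithmic
guarantee. Finally, the full FD balls of Odnoblyudova et al.\ (2026b) are not of
trace class, and Theorem~\ref{t:hilbert} does not cover them.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal
dimension-free guarantees for adversarial corruption and heavy tails.
arXiv:2205.08494.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal
Theory}. Mathematisch Centrum.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse
spiked covariance matrices. \emph{Probab. Theory Related Fields} 161.

Cassel, A. and Rosenberg, A. (2026). Quantile of means: a bonus-free ensemble
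method for minimax optimal reinforcement learning. arXiv:2606.20107.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a
deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices,
vectors, and linear least squares regression. arXiv:1712.02747.

Depersin, J. (2024). Robust subgaussian estimation with VC-dimension.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean
estimators. \emph{Ann. Statist.} 44.

Feige, U. (2006). On sums of independent random variables with unbounded variance
and estimating the average degree in a graph. \emph{SIAM J. Comput.} 35.

Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp
small-deviation inequalities for sums of independent nonnegative random variables.
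arXiv:2607.23980.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of
concept classes parameterized by real numbers. \emph{Mach. Learn.} 18.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score
matching. \emph{J. Mach. Learn. Res.} 6.

\L atuszy\'nski, K., Miasojedow, B. and Niemiro, W. (2013). Nonasymptotic bounds on
the estimation error of MCMC algorithms. \emph{Bernoulli} 19.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to
general norms. \emph{Probab. Theory Related Fields} 175.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under
$L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} 48.

Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

Odnoblyudova, A., Dellaporta, C. and Briol, F.-X. (2026a). A
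computationally-tractable measure of global sensitivity for sampling-based Bayesian
inference. arXiv:2605.28099.

Odnoblyudova, A., Dellaporta, C. and Briol, F.-X. (2026b). FDsens+: tractable
Bayesian global sensitivity with nonparametric neighbourhoods. arXiv:2612.38941.

Roberts, G. and Rosenthal, J. (1997). Geometric ergodicity and hybrid Markov
chains. \emph{Electron. Commun. Probab.} 2.

Rudolf, D. and Schweizer, N. (2015). Error bounds of MCMC for functions with
unbounded stationary variance. \emph{Statist. Probab. Lett.} 99.

Ryu, J., Kwon, J., Koppe, B. and Jun, K.-S. (2025). Improved offline contextual
bandits with second-order bounds: betting and freezing. arXiv:2502.10826.

Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for
pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
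Press.
\par}

\newpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Materials}\end{center}

\section{Proofs of Theoretical Results}

We use the following four published results.
\begin{enumerate}
\item[(F1)] If $X_1,\dots,X_N$ are independent and non-negative with mean $1$, then
$\Prob(\sum_iX_i<N+1)\ge1/13$ (Feige, 2006, Theorem 1).
\item[(F2)] For martingale differences $X_i$ and $p\in[1,2]$, we have
$\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ (von Bahr and Esseen, 1965).
\item[(F3)] Let $\mu_h$ be the empirical law of $h$ independent draws from $\mu$,
and let $\mathcal C$ be a class of sets of VC dimension at most $v$, where $v\ge1$.
Then $\sup_{E\in\mathcal C}|\mu_h(E)-\mu(E)|\le C\sqrt{(v+x)/h}$ with probability at
least $1-e^{-x}$ (Vershynin, 2018, Theorem 8.3.23, combined with the bounded
differences inequality).
\item[(F4)] Consider a class of subsets of a Euclidean space indexed by $q$ real
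parameters. If membership is decided by one polynomial inequality of degree at most
$D$ in the point and the parameters, then the VC dimension is at most
$2q\log_2(8eD)$ (Goldberg and Jerrum, 1995, Theorem 2.2).
\end{enumerate}

\subsection{Proof of Proposition \ref{p:check}}\label{s:check}

\begin{proof}
(a) and (b). Suppose that, for each $\vartheta$, the inequality
$(N\ell)^{-1}\sum_if_\lambda(\vartheta_i)\le t$ is equivalent to a polynomial
inequality of degree at most $D$ in $(\lambda,t)$. Mapping $\vartheta$ to the
coefficients of this polynomial and applying (F4) bounds the VC dimension by
$2(d+1)\log_2(8e(D+1))$. Under Assumption~\ref{a:affine} we have $D=2$, and
$2\log_2(24e)<13$. In (b), clearing denominators gives $D\le\nu m+1$, or
$D\le\nu+1$ for a common denominator. If $\Lambda$ has $K$ elements, the class
picks out at most $K(n+1)$ subsets of $n$ points. Since $n+1\le2^{n/2}$ for
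$n\ge6$, shattering $n\ge6$ points requires $n\le2\log_2K$.

(c) Let $\bar f=f_\lambda-\rho(\lambda)$, and suppose that
$M:=\sum_{n\ge0}\|P^n\bar f\|_{L^p(\Pi)}$ is finite. Then
$\varphi=\sum_{n\ge0}P^n\bar f$ satisfies $\bar f=\varphi-P\varphi$, so
\[
\sum_{i=1}^n\bar f(\theta_i)=\sum_{i=1}^n\big(\varphi(\theta_i)-P\varphi(\theta_{i-1})\big)
+P\varphi(\theta_0)-P\varphi(\theta_n).
\]
By (F2), the stationary $L^p$ norm of this sum is at most $2M(2n)^{1/p}+2M$. Hence
$\sigma_p(\lambda)\le6M$. If $f_\lambda\le BV^{1/p}$, H\"older's inequality for the
measure $|P^n(\theta,\cdot)-\Pi|$, of mass at most $2$, gives
$|P^n\bar f(\theta)|\le2B(RV(\theta)r^n)^{1/p}$. The first claim follows.

A reversible geometrically ergodic kernel has
$\|P^n-\Pi\|_{L^2\to L^2}\le r_0^n$ for some $r_0<1$ (Roberts and Rosenthal, 1997,
Theorem 2.1). Also $\|P^n-\Pi\|_{L^1\to L^1}\le2$. Riesz--Thorin interpolation, as
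in Rudolf and Schweizer (2015), gives geometric decay in $L^p$, so $M<\infty$.

(d) Under stationarity,
$|\mathrm{Cov}(f_\lambda(\theta_0),f_\lambda(\theta_n))|
=|\Pi(f_\lambda P^n\bar f)|\le B^2\beta(n)$. Summing the covariances gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:uniform}}\label{s:uniform}

The argument compares the empirical distribution of the $\hat\rho_j(\lambda)$ with
the law of an average of independent batches. It involves only indicator functions,
which is why no moments are needed. We begin with a coupling in the style of Berbee
(1979). For a length $b$, call $E_j=(\theta_{jb+1},\dots,\theta_{(j+1)b})$ the
$j$-th stretch.

\begin{lemma}\label{l:couple}
Let $j_i=2i-1$ for all $i\le h$, or $j_i=2i$ for all $i\le h$. The stretches
$E_{j_1},\dots,E_{j_h}$ can be coupled with independent stationary stretches
$E_1^*,\dots,E_h^*$ so that $I=\#\{i:E_{j_i}\ne E_i^*\}$ satisfies
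$\E I\le h\beta(b)$. The same bound holds if the chain is started from $\Pi$. Under
\eqref{eq:geo} with $b\ge b_0$, we also have $\Prob(I>h/200)\le2e^{-h}$.
\end{lemma}

\begin{proof}
Let $X_0=\theta_0$, and let $X_i$ be the last state of $E_{j_i}$. Given everything
constructed so far, draw $(E_{j_i},E_i^*)$ from a maximal coupling of the
conditional law of $E_{j_i}$ given $X_{i-1}$ and the stationary law of a stretch.
The $E_{j_i}$ then have the correct joint law, and each $E_i^*$ is independent of
the past. Write $I_i=\mathbf 1\{E_{j_i}\ne E_i^*\}$. The stretch $E_{j_i}$ begins
more than $b$ steps after $X_{i-1}$, so
\[
\Prob(I_i=1\mid\text{past})\le t_b(X_{i-1}),\qquad
t_b(\theta):=\|P^b(\theta,\cdot)-\Pi\|_\TV\in[0,1].
\]
For $i=1$ the right-hand side has mean $\xi(t_b)$. For $i>1$, the law of $X_{i-1}$
is within $\xi(t_b)$ of $\Pi$ in total variation, so the mean is at most
$\Pi(t_b)+\xi(t_b)=\beta(b)$. Under a stationary start it equals $\Pi(t_b)$. This
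proves the first two claims.

Now assume \eqref{eq:geo}. Put $a=400$, $\eta=e^{-a}/\bar V\le1$ and $W=1+\eta V$.
The condition $b\ge b_0$ says that $e^aRr^b\le\eta$. Therefore
\begin{align*}
\E[e^{aI_i}W(X_i)\mid\text{past}]
&\le1+e^aRr^bV(X_{i-1})+e^a\eta\big(\Pi(V)+Rr^bV(X_{i-1})\big)\\
&\le2+2\eta V(X_{i-1})=2W(X_{i-1}).
\end{align*}
Iterating gives $\E e^{aI}\le2^h\xi(W)\le2^{h+1}$. By Markov's inequality,
$\Prob(I>h/200)\le2^{h+1}e^{-2h}\le2e^{-h}$.
\end{proof}

Let $U_1^*(\lambda),\dots,U_N^*(\lambda)$ be the averages of $f_\lambda$ over $N$
independent stationary batches of length $\ell$. Let $G_\lambda$ be the
distribution function of their mean $\bar U^*(\lambda)$. We define
\[
\mathcal E=\Big\{\sup_{\lambda\in\Lambda,\,t\in\R}
\Big|\frac1k\#\{j:\hat\rho_j(\lambda)\le t\}-G_\lambda(t)\Big|\le\frac1{50}\Big\}.
\]

\begin{lemma}\label{l:transfer}
The event $\mathcal E$ has the probability stated in Theorem~\ref{t:uniform}. On
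$\mathcal E$, for all $\lambda$ and $t$,
\[
G_\lambda(t)\ge0.07\ \Longrightarrow\ \check\rho(\lambda)\le t,\qquad
G_\lambda(t)<0.03\ \Longrightarrow\ \check\rho(\lambda)>t .
\]
\end{lemma}

\begin{proof}
Let $F_\lambda$ be the distribution function of $\hat\rho_1(\lambda)$ for the
stationary chain. Lemma~\ref{l:couple}, applied with length $\ell$, $h=N$ and a
stationary start, gives $|F_\lambda(t)-G_\lambda(t)|\le N\beta(\ell)\le1/200$ for
all $\lambda$ and $t$.

Next, apply Lemma~\ref{l:couple} with length $b$ to the $h=k/2$ groups of one
parity. By (F3), if $C_0$ is large enough, then with probability at least
$1-\delta/4$ the empirical distribution functions computed from
$E_1^*,\dots,E_h^*$ are within $1/100$ of $F_\lambda$, uniformly in $\lambda$ and
$t$. Returning to the observed groups changes them by at most $I/h$. This exceeds
$1/200$ with probability at most $200\beta(b)$ by Markov's inequality. In the
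geometric case, that probability is at most $2e^{-k/2}\le\delta/4$.

The three errors sum to $1/50$. Taking a union bound over the two parities and
averaging their empirical distribution functions gives the stated probability. The
two implications hold because $\check\rho(\lambda)\le t$ exactly when
$k^{-1}\#\{j:\hat\rho_j(\lambda)\le t\}\ge0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
The $U_i^*(\lambda)$ are independent and non-negative with mean $\rho(\lambda)$. By
(F1), $G_\lambda((1+1/N)\rho(\lambda))\ge1/13>0.07$; this is trivial if
$\rho(\lambda)=0$. Lemma~\ref{l:transfer} gives the upper bound.

For the lower bound, suppose $e_p(\lambda)<\infty$. The definition of $\sigma_p$
and (F2) give
\begin{equation}\label{eq:mom}
\E|U_1^*(\lambda)-\rho(\lambda)|^p\le N^{p-1}e_p(\lambda)^p,\qquad
\E|\bar U^*(\lambda)-\rho(\lambda)|^p\le2e_p(\lambda)^p .
\end{equation}
By Markov's inequality, $G_\lambda(t)\le2/100^p<0.03$ for every
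$t<\rho(\lambda)-100e_p(\lambda)$. On $\mathcal E$, the estimate
$\check\rho(\lambda)$ exceeds every such $t$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:global} and Corollary \ref{c:main}}
\label{s:global}

\begin{proof}[Proof of Theorem~\ref{t:global}]
Write $\rho_0=\rho(\linf)$. On $\mathcal E$, Theorem~\ref{t:uniform} gives
\begin{equation}\label{eq:easy}
\rho_\Gamma-100e_p(\lsup)\le\sup_\Gamma\check\rho\le\rho_\Gamma+\frac{\rho_\Gamma}N,
\qquad \inf_\Gamma\check\rho\le\rho_0+\frac{\rho_0}N .
\end{equation}
Only a lower bound on $\inf_\Gamma\check\rho$ is missing. In case (i),
$\inf_\Gamma\check\rho=\rho_0=0$. In case (iii),
$\inf_\Gamma\check\rho\ge\rho_0-100\sup_\Gamma e_p$ by Theorem~\ref{t:uniform}. This
proves both parts.

For (ii), we split the excess over the minimiser into a cross term and a quadratic
term, as in Mendelson (2015). By Lemma~\ref{l:transfer}, it suffices to treat one
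candidate at a time. We may assume $e_p(\linf)<\infty$. Fix $\lambda\in\Gamma$ and
$\epsilon>e_p(\linf)$. Put $\Delta_0=\Delta_{\linf}$, $h=\Delta_\lambda-\Delta_0$
and $\tau^2=\Pi(\|h\|_2^2)$. The segment from $\linf$ to $\lambda$ lies in $\Gamma$,
so minimality gives $\Pi(\langle\Delta_0,h\rangle)\ge0$.

Let $U_i,W_i,Y_i$ be the averages of $\|\Delta_0\|_2^2$,
$\langle\Delta_0,h\rangle$ and $\|h\|_2^2$ over the $i$-th independent stationary
batch, and let bars denote means over $i\le N$. Then
\[
\bar U^*(\lambda)=\bar U+2\bar W+\bar Y,\qquad W_i^2\le U_iY_i,\qquad
\E W_i\ge0,\qquad \E Y_i=\tau^2 .
\]
We bound the three terms from below. If $\tau=0$, the last two vanish almost surely,
so we assume $\tau>0$ when treating them.

\emph{First term.} By \eqref{eq:mom},
$\Prob(\bar U<\rho_0-400\epsilon)\le2/400^p\le1/200$.

\emph{Cross term.} Put $u=200N\epsilon$ and $H=\rho_0+u$. By \eqref{eq:mom},
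$\E|U_1-\rho_0|^p/u^p\le1/(200N)$. It follows that
\[
\Prob(U_1>H)\le\frac1{200N},\qquad
\E\big[U_1\mathbf 1\{U_1>H\}\big]\le\frac{\rho_0}{200N}+\frac{u}{200N}\le\frac HN .
\]
Let $W_i'=W_i\mathbf 1\{U_i\le H\}$. Then $\E[(W_i')^2]\le H\tau^2$, and the
Cauchy--Schwarz inequality gives
\[
\E W_i'\ge-\E\big[\sqrt{U_iY_i}\,\mathbf 1\{U_i>H\}\big]\ge-\tau\sqrt{H/N}.
\]
By Chebyshev's inequality, $\Prob(\bar W'<-16\tau\sqrt{H/N})\le1/225$. Moreover
$\Prob(\bar W\ne\bar W')\le1/200$.

\emph{Quadratic term.} The batch average of $\min\{\|h\|_2^2/\tau^2,B_\Gamma\}$ is
at most $Y_i/\tau^2$. It lies in $[0,B_\Gamma]$ and has mean in $[3/4,1]$, so its
variance is at most $B_\Gamma$. Hence
$\Prob(\bar Y<\tau^2/2)\le16B_\Gamma/N\le1/200$.

Outside an event of probability at most $0.02$, we therefore have
\[
\bar U^*(\lambda)\ge\rho_0-400\epsilon-32\tau\sqrt{H/N}+\frac{\tau^2}2
\ge\rho_0-400\epsilon-\frac{512H}N=:t_0 .
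\]
The number $t_0$ does not depend on $\lambda$, and $G_\lambda(t)\le0.02$ for all
$t<t_0$. Lemma~\ref{l:transfer} gives $\inf_\Gamma\check\rho\ge t_0$ on
$\mathcal E$. Since $H/N=\rho_0/N+200\epsilon$, letting $\epsilon$ decrease to
$e_p(\linf)$ and using \eqref{eq:easy} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
By Proposition~\ref{p:check}(a), $k$ satisfies the condition of
Theorem~\ref{t:uniform}. For $m\ge2k+2$ we have $1/N\le2\sqrt{(2k+2)/m}$,
$b\ge m/(4k+4)$ and $e_2(\lambda)=\sigma_2(\lambda)/N$. Once $m/k$ is large enough,
$N\beta(\ell)=\ell\beta(\ell)\le1/200$ and, in case (ii), $N\ge3200B_\Gamma$. The
stated bound then holds on $\mathcal E$ by Theorem~\ref{t:global}.

In (a), $\beta(\ell)\le2R\bar Vr^\ell$. These conditions and $b\ge b_0$ thus hold
when $m/k$ exceeds a threshold depending only on the listed constants. In (b),
$k=O(\log m)$ uniformly over $\delta\ge1/m$. Hence $m/k\to\infty$, and
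$400\beta(b)=O((\log m/m)^a)$ is at most $1/m\le\delta$ for large $m$.
\end{proof}

\subsection{Proof of Theorem \ref{t:hilbert}}\label{s:hilbert}

We use Gaussian perturbations of $\lambda$, following the PAC-Bayesian method of
Catoni and Giulini (2017). Pairing each perturbation with its negative removes the
need for fourth moments.

\begin{proof}
Write $S=S(\Gamma)=\sup_\Gamma\rho$, $D=D_A(m\gamma)$ and $\eta=\ell\gamma$. The
hypothesis $\eta\varepsilon\le1/4$ forces $m\ge2\ell$. Therefore
$m\gamma/4\le n\eta\le m\gamma$, and
\begin{equation}\label{eq:budget}
n\eta\varepsilon\ge4\big(D+\log(2/\delta)\big).
\end{equation}
By Lemma~\ref{l:couple}, we may take the $n$ batches to be independent and
stationary, at a cost of at most $m\beta(\ell)$ in probability. We extend $U_i$ and
$\rho$ to continuous non-negative quadratic forms on $\mathcal H$ through $J$.

\emph{Upper bound.} Let $t=S+\varepsilon$, so that $\eta t\le1/4$. Choose $w>0$ with
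$M:=w+\log\det(I+m\gamma A/w)<D+\log(2/\delta)$. Fix an orthonormal basis of
eigenvectors of $A$. Let $\mathcal H_q$ be the span of the first $q$ of them, and
let $A_q$ be the restriction of $A$ to $\mathcal H_q$. For $z\in\mathcal H_q$, put
\[
Z(z)=\sum_{i=1}^n\log\big(1+\eta(U_i(z)-t)\big)-n\eta(\rho(z)-t).
\]
Since $(1+x)e^{-x}\le1$, we have $\E e^{Z(z)}\le1$. Let
$\mu_0=\mathcal N(0,(2w)^{-1}I)$ on $\mathcal H_q$. By Markov's inequality,
$\int e^Z\,d\mu_0\le2/\delta$ with probability at least $1-\delta/2$. On this event,
Jensen's inequality gives
$\int Z\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log(2/\delta)$ for every non-degenerate
Gaussian law $\mu$.

Take $\mu=\mathcal N(z,\Sigma)$ with $\|z\|\le1$ and
$\Sigma=(2wI+2n\eta A_q)^{-1}$. Then $\int\rho\,d\mu=\rho(z)+\tr(A_q\Sigma)$, and
the formula for the divergence between Gaussians gives
\[
\mathrm{KL}(\mu\|\mu_0)+n\eta\tr(A_q\Sigma)
=w\|z\|^2+\tfrac12\log\det(I+n\eta A_q/w)\le M .
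\]

To bound the logarithms from below, fix $i$ and $\zeta\in\mathcal H_q$. Put
$x=\eta(U_i(z)-t)\ge-1/4$ and $y=\eta U_i(\zeta)\ge0$. Then
$\eta(U_i(z\pm\zeta)-t)=x+y\pm2c$, where $c^2\le(x+\eta t)y$ by the Cauchy--Schwarz
inequality. Consequently
\[
(1+x+y+2c)(1+x+y-2c)\ge1+2x+(x-y)^2+2y(1-2\eta t)\ge1+2x .
\]
Since $\mu$ is symmetric about $z$, we obtain
$\int\log(1+\eta(U_i-t))\,d\mu\ge\psi(x)$. Thus, with probability at least
$1-\delta/2$,
\begin{equation}\label{eq:pac}
\sum_{i=1}^n\psi\big(\eta(U_i(z)-t)\big)\le n\eta(\rho(z)-t)+M+\log(2/\delta)
\end{equation}
for all $z$ in the unit ball of $\mathcal H_q$.

The events on which \eqref{eq:pac} holds over these balls decrease with $q$, so
their intersection has probability at least $1-\delta/2$. On the intersection,
\eqref{eq:pac} extends by continuity to the unit ball of $\mathcal H$. For
$z\in\Gamma$, its right-hand side is negative by \eqref{eq:budget}. As $\psi$ is
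non-decreasing, $\bar S(\Gamma)\le t$.

\emph{Lower bound.} Put $\varepsilon'=12\gamma\sigma_2(\lambda)^2+\varepsilon$.
Since $\bar S(\Gamma)\ge0$, we may assume $t':=\rho(\lambda)-\varepsilon'>0$. Both
$\eta t'$ and $\eta\varepsilon'$ are then at most $1/4$. For $x\ge-1/4$,
\[
e^{-\psi(x)}=(1+2x)^{-1/2}\le1-x+3x^2 .
\]
Indeed, $((1+2x)^{-1/2}-1+x)/x^2$ is decreasing by Taylor's formula with integral
remainder, and it is less than $3$ at $x=-1/4$. Taking
$x=\eta(U_1(\lambda)-t')$ gives
\[
\E e^{-\psi(x)}\le1-\eta\varepsilon'
+3\eta^2\Big(\frac{\sigma_2(\lambda)^2}{\ell}+(\varepsilon')^2\Big)
\le1-\frac{\eta\varepsilon'}4+3\eta\gamma\sigma_2(\lambda)^2
=1-\frac{\eta\varepsilon}4 .
\]
By Markov's inequality and \eqref{eq:budget}, the sum
$\sum_i\psi(\eta(U_i(\lambda)-t'))$ is negative with probability at most
$e^{-n\eta\varepsilon/4}\le\delta/2$. Otherwise $\bar S(\Gamma)\ge t'$.
\end{proof}

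\subsection{Proof of Theorem \ref{t:lower}}\label{s:lower}

We first construct a hard eigenvalue problem. We use a mixture over spiked
alternatives, as in Cai et al.\ (2015), and a two-point argument, as in Devroye et
al.\ (2016). We then realise it as a sensitivity problem.

\begin{proof}
Let $X=aBW$, where $B$ is Bernoulli and independent of $W\in\{-1,1\}^d$. The number
$q\in(0,1/2]$ is chosen below, and $a>0$ is defined by $a^2q^{1/p}=\sigma/40$. The
target is $\|\E XX^\top\|_{\mathrm{op}}$, to be estimated from $m$ copies of $X$.

\emph{Case $d\ge\log(1/\delta)$.} Let $\E B=q=d/m$ and $\kappa^2=1/(2d)$. Under
$P_0$, the vector $W$ is uniform. For $u\in\{-1,1\}^d$, define $P_u$ as follows:
draw a uniform sign $\zeta$, and let the $W_j$ be conditionally independent with
means $\zeta\kappa u_j$. Then $\E WW^\top=(1-\kappa^2)I+\kappa^2uu^\top$. The target
equals $a^2q$ under $P_0$ and $a^2q(1+\kappa^2(d-1))$ under $P_u$, so the gap is at
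least $a^2q/4$.

Let $L_u=dP_u/dP_0$ for one copy of $X$. With independent uniform signs
$\zeta,\zeta'$,
\[
\E_0[L_uL_{u'}]=1-q+q\,\E\prod_{j=1}^d(1+\zeta\zeta'\kappa^2u_ju_j')
\le1-q+q\cosh(\kappa^2\langle u,u'\rangle)\le1+q\kappa^4\langle u,u'\rangle^2 ,
\]
where we used $\kappa^2|\langle u,u'\rangle|\le1/2$. Now let $u,u'$ be independent
and uniform. The $\chi^2$ divergence of the mixture of the $P_u^{\otimes m}$ from
$P_0^{\otimes m}$ is at most
\[
\E\exp\big(\langle u,u'\rangle^2/(4d)\big)-1\le\sqrt2-1 ,
\]
because the even moments of $\langle u,u'\rangle/\sqrt d$ are at most those of a
standard Gaussian. The total variation distance is then below $1/3$. Every test
therefore errs with probability at least $1/3>\delta$ under one of these laws.

\emph{Case $d<\log(1/\delta)$.} Let $W$ be uniform, put $q=\log(1/\delta)/(4m)$, and
compare $\E B=q$ with $\E B=q/2$. The gap is $a^2q/2$. Under both laws, all
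observations vanish with probability at least $(1-q)^m\ge e^{-2qm}=\sqrt\delta$.
Every test therefore errs with probability at least $\sqrt\delta/2>\delta$ under one
of them.

\emph{Gap and moments.} We have $a^2q=\sigma q^{1-1/p}/40$. The ratio of
$(d+\log(1/\delta))/m$ to $q$ lies in $[1,2]$ in the first case and in $[1,8]$ in
the second. In both cases the gap exceeds $\varepsilon_\star/230$, and the target is
less than $\varepsilon_\star$.

For $\|\lambda\|_2\le1$, the conditional mean of $\langle W,\lambda\rangle$ given
$\zeta$ is at most $1$ in absolute value. The centred part is a sum of independent
terms with fourth moment at most $3+4=7$. Hence
$\|\langle W,\lambda\rangle\|_{L^4}\le3$ under all the laws above, and
$\|\langle X,\lambda\rangle^2\|_{L^p}\le9a^2q^{1/p}=9\sigma/40$.

\emph{Embedding.} Let $x_1,\dots,x_M$ be the possible values of $X$. Each has
positive probability under each of the finitely many laws $Q$ above. Put
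$\Theta=(0,M)$. For small $\tau>0$, take a smooth non-negative partition of unity
$\phi_1,\dots,\phi_M$ on $[0,M]$ with $\phi_j=1$ on $[j-1+\tau,j-\tau]$. Let the
priors be proportional to $\exp(\lambda^\top T(\theta))$, and attach to $Q$ the loss
$L_Q$, where
\[
T'=\sum_jx_j\phi_j,\qquad L_Q=-\log\sum_jQ(x_j)\phi_j .
\]
The priors do not depend on $Q$. The reference posterior is proportional to
$e^{-L_Q}$, all scores are smooth and bounded, and $\Delta_\lambda=\lambda^\top T'$.
Assumptions \ref{a:fd}--\ref{a:hilbert} thus hold.

As $\tau\to0$, the law of $T'(\theta)$ converges to $Q$ in total variation, and $T'$
stays uniformly bounded. Hence $S(\Gamma)\to\|\E_QXX^\top\|_{\mathrm{op}}$, and
$\sup_\Gamma\|f_\lambda\|_{L^p(\Pi)}\le\sigma/4$ for small $\tau$. By (F2),
$\sigma_p(\lambda)\le4\|f_\lambda\|_{L^p(\Pi)}\le\sigma$.

The score $s$ vanishes on each $[j-1+\tau,j-\tau]$. So the law of
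$(\theta,s(\theta))$ converges in total variation to that of $(j-\omega,0)$, where
$x_j\sim Q$ and $\omega$ is independent and uniform on $(0,1)$. This limit is a
randomisation of $X$ which does not depend on $Q$. For small $\tau$, every test thus
still errs with probability greater than $\delta$, and the gap still exceeds
$\varepsilon_\star/250$. An estimator with error below $\varepsilon_\star/500$ with
probability at least $1-\delta$ under every $Q$ would yield a better test, which is
impossible.
\end{proof}

\subsection{Proof of Proposition \ref{p:plugin}}\label{s:plugin}

\begin{proof}
Take $\Theta=(0,1)$, zero loss, priors proportional to $\exp(\lambda^\top T)$ and
reference $\lambda=0$. Then $\Pi$ is uniform and $\Delta_\lambda=\lambda^\top T'$.
In both examples $T$ is bounded, so the priors are proper.

(a) Let $T'(\theta)=\theta^{-1/6}$ and $\Gamma=[0,1]$. Independent sampling with
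$\xi=\Pi$ is $V$-uniformly geometrically ergodic for the integrable function
$V(\theta)=e\,\theta^{-2/3}$, and \eqref{eq:growth} holds. We have $S(\Gamma)=3/2$
and $\widehat S_m(\Gamma)=m^{-1}\sum_i\theta_i^{-1/3}$. The latter is at least $5/2$
whenever some $\theta_i\le(2/(5m))^3$. This event has probability at least
$\frac m2(2/(5m))^3\ge1/(32m^2)$.

(b) Let $T'(\theta)=(1,\sqrt{1-1/\alpha}\;\theta^{-1/(2\alpha)})$, and let $\Gamma$
have vertices $(0,0)$, $(1,0)$ and $(0,1)$. Then $\rho(1,0)=\rho(0,1)=1$. By
convexity, $S(\Gamma)=1$ and $(1,0)$ is a maximiser, with $\sigma_2(1,0)=0$.
Likewise $\widehat S_m(\Gamma)=\max\{1,\bar Y_m\}$, where $\bar Y_m$ is the mean of
the variables $(1-1/\alpha)\theta_i^{-1/\alpha}$. These are Pareto with index
$\alpha$ and mean $1$. By the stable central limit theorem,
$m^{1-1/\alpha}(\bar Y_m-1)$ converges in law to a non-degenerate $\alpha$-stable
variable, which exceeds $1$ with positive probability.
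\end{proof}

\end{document}
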